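# Every fixed steplength leaves the randomly started Jacobi–Gauss–Newton method chaotic for exponential time on third-order Gaussian tensors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Tensor computation; Rank-one approximation; Jacobi–Gauss–Newton method; Steplength; Random tensor; Chaos

**Abstract.** We study the Jacobi–Gauss–Newton method for rank-one approximation when the line search is replaced by a constant steplength α. The tensor is Gaussian of order three, its dimensions are comparable to n, the start is uniformly random, and the arithmetic is exact. For every fixed α > 0 and large n, with probability at least $1-e^{-cn}$, the method makes no macroscopic progress during $e^{cn}$ iterations. Throughout this time its sensitivity to the start grows by a factor close to √2 per step. The same holds after adding a signal of small multilinear rank whose spectral norm is any fixed multiple of that of the noise. For pure noise and $\log\log n\le n\alpha^4\le c\log n$, we prove that with probability tending to one the method converges to a stationary point, after a transient of length $\exp(\Theta(n\alpha^4))$.

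## 1. Introduction

Rank-one approximation is a basic problem of numerical multilinear algebra [6,17]. For $\mathscr A\in\mathbb R^{I_1\times I_2\times I_3}$ it is equivalent to

$$\max\ \lambda(\omega)=\sum_{i,j,k}a_{ijk}x_iy_jz_k,\qquad \omega=(x,y,z)\in\Omega, \tag{1.1}$$

where Ω is the product of the three unit spheres. The optimal value is the spectral norm $\|\mathscr A\|$. The stationary points solve $b(\omega)=\lambda(\omega)\omega$, where

$$b(\omega)=\big(\mathscr A(\cdot,y,z),\ \mathscr A(x,\cdot,z),\ \mathscr A(x,y,\cdot)\big).$$

Alternating least squares (ALS) updates the three blocks in turn, and it converges [13]. The Jacobi–Gauss–Newton (JGN) method [17] updates them simultaneously. Chang, Sun and Chen [4] observed that its direction $b/\lambda-\omega$ is a multiple of the projected gradient. They made a modified Newton's method globally convergent by a line search along this direction. We ask whether a constant steplength can replace the search. Let U normalize each block.

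**Algorithm 1.1** (*JGN method with steplength α*). Given $\omega_0\in\Omega$, for $t=0,1,2,\dots$ set

$$\omega_{t+1}=U\Big(\omega_t+\alpha\Big(\frac{b(\omega_t)}{\lambda(\omega_t)}-\omega_t\Big)\Big).$$

The choice α = 1 is the classical method. Locally a constant steplength suffices. At a nondegenerate local maximum with λ > 0, the Jacobian is $(1-\alpha)I+\alpha K/\lambda$, where $K\prec\lambda I$ is symmetric with zero diagonal blocks. The conjugates of K by the three powers of $\mathrm{diag}(I,e^{2\pi i/3}I,e^{4\pi i/3}I)$ sum to zero, so $K\succ-2\lambda I$. Hence every such maximum is attracting when α ≤ 2/3.

Less is known globally. Kofidis and Regalia [8] gave examples in which a symmetric power iteration fails to converge, and Kolda and Mayo [9] restored convergence by a large shift. For random tensors, one-vector power iterations were analyzed in [7,11,15,16]. The closest work is that of Wu and Zhou [16]. They use Gaussian conditioning [2,3] to follow such an iteration for polynomially many steps, and they point out that longer times need new tools. The obstacle is that a long orbit uses up the randomness of the tensor. Persistent chaos in related random systems is predicted by mean-field theory [12].

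We prove two results for Gaussian tensors with dimensions comparable to n and a uniformly random start.

- For every fixed α > 0, the objective stays near zero and the orbit stays chaotic for $e^{cn}$ steps, with exponentially high probability. A bounded signal of low multilinear rank does not help (Theorem 3.1).
- For pure noise and $\log\log n\le n\alpha^4\le c\log n$, the transient lasts $\exp(\Theta(n\alpha^4))$ steps and is followed by monotone convergence, with probability tending to one (Theorem 4.1).

The first proof draws randomness from the starting point. We follow an expanding disk of starts, in the spirit of the standard pairs of hyperbolic dynamics [5], with dimension r proportional to n. A small piece of its image is described by O(rn) numbers, but it curves in many more than r directions. If a noticeable part of the piece behaved badly, we could select far more than r essentially independent bad orbits. This is unlikely enough to be excluded for all pieces at once, and hence for all times.

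Section 2 introduces the model and analyzes one step. Section 3 proves the exponential lower bound. Section 4 treats steplengths near $n^{-1/4}$, and Section 5 gives conclusions.

## 2. The iteration on a Gaussian tensor

Fix Λ ≥ 1. Put $n=\max I_k$ and $d_k=I_k/n$, and assume $d_k\ge1/\Lambda$. Let

$$\mathscr A=\mathscr S+\mathscr G, \tag{2.1}$$

where $\mathscr G$ has independent $N(0,1/n)$ entries and $\mathscr S$ is deterministic with $\|\mathscr S\|\le\Lambda$. Rescaling $\mathscr A$ does not change the iteration.

Throughout, n is large and $|\cdot|$ is the Euclidean norm. Positive constants c, C may change from line to line. In Sections 2 and 4 they depend only on Λ. We use standard facts on nets and Gaussian concentration [14]. In particular, $\|\mathscr A\|\le C_0$ with probability at least $1-e^{-n}$.

### 2.1. Two operators

Let B be the symmetric bilinear map with $B(w,w)=2b(w)$. The form $T(u,v,w)=\langle B(u,v),w\rangle$ is symmetric in all three arguments. A subscript $k\in\{1,2,3\}$ denotes a block.

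Put $\gamma=(1-\alpha)/\alpha$ and

$$F(\omega)=U\big(b(\omega)+\gamma\lambda(\omega)\omega\big).$$

Algorithm 1.1 reads $\omega_{t+1}=\operatorname{sign}(\lambda(\omega_t))F(\omega_t)$, where we set sign 0 = 1. Since F is even, its iterates are $\pm F^t(\omega_0)$, and it suffices to study F. We extend F off Ω by $F=F\circ U$. Where a normalization is undefined, we assign a fixed value in Ω and take derivatives to be zero. We also put

$$\nu(\omega)=|\lambda(\omega)|+\max_k\big|\,|b_k(\omega)|^2/d_k-1\big|.$$

### 2.2. Conditioning

A *block subspace* is a product $V=V_1\times V_2\times V_3$, and $\dim V$ means $\max_k\dim V_k$. Write $P_V$ for its projector and $[\,\cdots]$ for the smallest block subspace containing the listed vectors. Let $V^S$ be the smallest block subspace with $\mathscr S\in V_1^S\otimes V_2^S\otimes V_3^S$.

We reveal orthogonal projections of $\mathscr G$ successively, choosing each from the information already revealed. Conditionally, the remaining component is still Gaussian with independent coordinates of variance $1/n$ [2,3]. A quantity is *known* if the revealed information determines it. We say that *V is exposed* if that information consists of the slices $T(v,\cdot,\cdot)$, $v\in V$.

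### 2.3. One step

**Lemma 2.1.** *Let $V\supseteq V^S$ be exposed. Let $\omega\in\Omega$ and a unit tangent vector v at ω be known. Let P and $P^+$ project onto V and $V^+=V+[\omega]$. Put*

$$b=b(\omega),\quad b'=B(\omega,v),\quad p=|Pb|,\quad q=|Pb'|,\quad \mu=|P\omega|+p.$$

*Suppose $n^{-1/3}\le\tau\le c$ and $\dim V\le c\tau^2n$. There is an event, determined by the slices at $V^+$ and of conditional probability at least $1-e^{-c\tau^2n}$, on which the following hold provided $\|\mathscr A\|\le C_0$. First,*

$$p^2\le C(|P\omega|^2+\nu(\omega)+\tau). \tag{2.2}$$

*Second, if $\mu\le c$, then*

$$\nu(\omega)+|P^+b(b)|\le C(\mu^2+\tau),\qquad |P^+b|\le p+C(\mu^2+\tau), \tag{2.3}$$

$$|P^+B(b,b')|+|\langle b,v\rangle|+\sum_k|\langle b_k,b'_k\rangle|\le C(\mu+\tau),\qquad |P^+b'|\le q+C(\mu+\tau), \tag{2.4}$$

$$|b'_k|^2/d_k=1-|v_k|^2+O(\mu+\tau+q+|Pv|), \tag{2.5}$$

$$\lambda(b)=\lambda(b-P^+b)+O\big((\mu+\tau)(\mu^2+\tau)\big). \tag{2.6}$$

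**Proof.** Write $\bar f=(I-P)f$ and $E=[\bar\omega]$, so that $V^+=V\oplus E$. Split $B=B^\circ+B^*$, where $B^\circ(f,g)=(I-P)B(\bar f,\bar g)$ is centered Gaussian and $B^*$ is known. We may assume $\|B^*\|\le C$, since otherwise $\|\mathscr A\|>C_0$. Correspondingly,

$$b=h+w,\qquad b'=h'+w',$$

with $h,h'$ Gaussian and $w,w'$ known. Our event consists of a bounded number of instances of the following facts. Each fails with probability at most $Ce^{-c\tau^2n}$.

(G1) A known bounded linear map of rank $O(1+\dim V)$ sends h and $h'$ to vectors of length O(τ).

(G2) For known bounded arguments, inner products of corresponding blocks of vectors $B^\circ(f,g)$ are within τ of their means. Thus

$$\langle B^\circ(f,g)_1,B^\circ(f',g')_1\rangle=d_1\langle \bar f_2\otimes\bar g_3+\bar g_2\otimes\bar f_3,\ \bar f'_2\otimes\bar g'_3+\bar g'_2\otimes\bar f'_3\rangle+O(\tau).$$

(G3) $|P^+B(h,h)|+|P^+B(h,h')|\le C\tau$.

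Only (G3) needs comment. By (G1), we may replace $h,h'$ by their components $\hat h,\hat h'$ orthogonal to $[\bar\omega,\bar v]$. In adapted bases, the three pairs $(\hat h_k,\hat h'_k)$ depend on disjoint sets of entries of $\mathscr G$. For a unit $e\in E$, the number $T(e,\hat h,\hat h')$ uses a fourth disjoint set, so it is conditionally centered Gaussian with variance O(1/n). Each block of $PB(\hat h,\hat h')$ is a sum of two terms such as $P_{V_1}\mathscr A(\cdot,\hat h_2,\hat h'_3)$. For this term, condition on $\hat h'_3$ and apply (G1). The argument for $B(h,h)$ is identical.

By (G1) and (G2),

$$|b_1|^2=d_1|\bar\omega_2|^2|\bar\omega_3|^2+|w_1|^2+O(\tau), \tag{2.7}$$

and likewise in the other blocks. Since $Pb=Pw$, this gives (2.2). The definition of $B^*$ gives

$$|w|\le C\mu,\qquad |w'|\le q+C|Pv|+C\mu.$$

Now let μ ≤ c, and let e be a unit vector in one block of E. The nonzero blocks of $B(e,\bar\omega)$ are bounded multiples of blocks of $b(\bar\omega)=b+O(|P\omega|)$. Hence $|PB(e,\bar\omega)|\le C\mu$. Apply the identity

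$$\langle e,B^*(\omega,f)\rangle=T(e,P\omega,f)+T(e,\bar\omega,Pf)$$

with $f=\omega$ and $f=v$. It gives $|P_Ew|\le C\mu^2$ and $|P_Ew'|\le C\mu$. Therefore

$$P^+b=Pw+O(\mu^2+\tau),\qquad P^+b'=Pw'+O(\mu+\tau). \tag{2.8}$$

Since $3\lambda(\omega)=\langle P^+b,\omega\rangle$, equations (2.7) and (2.8) give the bound on ν.

For a known bounded f, we have $T(e,h,f)=\langle h,B^*(e,f)\rangle+\langle h,B^\circ(e,f)\rangle$. Thus (G1) and (G2) yield

$$|P^+B(h,f)|\le C(|P_Ef|+\tau).$$

Use this with $f=w,w'$, together with (G3), in

$$b(b)=\tfrac12B(h,h)+B(h,w)+b(w),\qquad B(b,b')=B(h,h')+B(h,w')+B(w,b').$$

This bounds the projections of these vectors as claimed. The remaining parts of (2.4) and (2.5) follow from (G1) and (G2), because tangency gives $\langle\bar\omega_k,\bar v_k\rangle=O(\mu)$.

Finally, with $g=P^+b$,

$$\lambda(b)-\lambda(b-g)=\langle g,b(b)\rangle-\langle b,b(g)\rangle+\lambda(g).$$

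By (2.8), we may replace $b(g)$ by the known vector $b(Pw)$, and $\langle b,b(Pw)\rangle=O((\mu+\tau)\mu^2)$. Together with (2.3), this proves (2.6). □

## 3. Exponential lower bound analysis

Fix α > 0 and $0<\delta\le1/100$. In this section c and C may also depend on α and δ. We choose integers L, ℓ, D and a number $1/\theta$ in this order, each sufficiently large in terms of its predecessors. Put

$$a_\pm=2^{1/2\pm\delta},\quad \rho=2^{-\ell},\quad \varepsilon=\rho^{1/10},\quad r=\lfloor\theta n\rfloor,\quad m=Dr.$$

The constants c and C never depend on ℓ, D or θ. Assume $\dim V^S\le r$.

If $\|\mathscr A\|\le C_0$ and $\nu(\omega)\le c$, then F extends to a bounded holomorphic map on a complex ball of radius c about ω. Its derivatives of any fixed order are therefore bounded near ω, independently of n.

### 3.1. Orbits from a new direction

**Lemma 3.1.** *Let $V\supseteq V^S$ be exposed. Let $\omega_0\in\Omega$ and a space $\mathcal T$ of tangent vectors at $\omega_0$ be known, with $\dim V+\dim\mathcal T\le c\varepsilon^6n$. Let $L\le H\le8\ell$, and write*

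$$\omega_t=F^t(\omega_0),\quad v_t=DF^t(\omega_0)v_0,\quad V^t=V+[\omega_0,\dots,\omega_{t-1}].$$

*There is an event, determined by the slices at $V^H$ and of conditional probability at least $1-e^{-c\varepsilon^6n}$, on which the following hold provided $\|\mathscr A\|\le C_0$.*

*(a) If $|P_V\omega_0|\le\varepsilon^{3/4}$ and $\nu(\omega_0)\le2\varepsilon^2$, then for $2\le t<H$,*

$$\nu(\omega_t)\le\varepsilon^2/2,\qquad |P_{V^{t+1}}\omega_{t+1}|\le\varepsilon/2, \tag{3.1}$$

$$\big|\,|v_{t+1,k}|^2+|v_{t,k}|^2-|v_t|^2\big|\le\varepsilon^{1/2}|v_{t-2}|^2\quad(v_0\in\mathcal T,\ k=1,2,3), \tag{3.2}$$

$$\|DF^L(\omega_{t+1-L})\|\le a_+^L/2\quad\text{if }t+1\ge L. \tag{3.3}$$

*(b) If instead $|P_Vf|+|P_VB(\omega_0,f)|\le\varepsilon^2|f|$ for $f=\omega_0$ and all $f\in\mathcal T$, then the conclusions hold for $0\le t<H$, with $v_{-2}=v_{-1}=v_0$.*

**Proof.** Apply Lemma 2.1 at each step with $\tau=\varepsilon^3$. Let Γ multiply block k by $d_k^{-1/2}$. While $\mu_t\le c$, (2.3) and (2.4) give

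$$\omega_{t+1}=\Gamma b(\omega_t)+O(\mu_t^2+\tau),\qquad v_{t+1}=\Gamma B(\omega_t,v_t)+O((\mu_t+\tau)|v_t|).$$

Consequently,

$$p_{t+1}\le C(\mu_t^2+\tau),\qquad \mu_{t+1}\le C(p_t+\mu_t^2+\tau).$$

In case (a), (2.2) gives $\mu_0\le C\varepsilon^{3/4}$. Hence $\mu_1\le C\varepsilon^{3/4}$, and $\mu_t\le C\varepsilon^{3/2}$ for t ≥ 2. In case (b), the last bound holds from t = 0. This proves (3.1).

Put $q_t=|P_{V^t}B(\omega_t,v_t)|$. When Lemma 2.1 holds for the direction of $v_t$, it gives

$$q_{t+1}\le C(\mu_t+\tau)|v_t|,\qquad |P_{V^{t+1}}v_{t+1}|\le Cq_t+C(\mu_t+\tau)|v_t|.$$

Suppose it holds at steps $t-2,t-1,t$. Then (2.5) bounds the left side of (3.2) by

$$C(\varepsilon^{3/4}+\tau)|v_{t-2}|^2. \tag{3.4}$$

In case (b), the hypothesis replaces the missing steps when t < 2. The expression inside the absolute value in (3.2) is a quadratic form in $v_{t-2}$. A union bound over a 1/4-net, of size at most $9^{\dim\mathcal T}$, proves (3.2).

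For (3.3), take a 1/2-net of the whole unit tangent sphere at $\omega_{t+1-L}$. It has at most $5^{3n}$ points. Follow each net vector for L steps, applying Lemma 2.1 with a small constant tolerance $\tau_0$. For one vector, the probability of at least J failures is at most $2^Le^{-c\tau_0^2Jn}$. Choose the constant J so that, except with probability $e^{-n}$, no net vector has J failures.

By (3.4), the largest of the last three squared lengths grows by a factor at most $2+C\tau_0$ at all but $3J+2$ steps. At those steps it grows by a factor at most C. Hence

$$\|DF^L\|^2\le4C^{3J+2}(2+C\tau_0)^L.$$

Choose $\tau_0$ with $2+C\tau_0<a_+^2$, then J, and then L ≥ 3. This proves (3.3), with L depending only on Λ, α and δ. □

### 3.2. Regular steps

Let $\psi_0(u)\in\Omega$ have blocks $O_k(\sqrt{1-|u|^2},u,0)$, where $u\in\mathbb R^r$ and the $O_k$ are orthogonal. Put $\psi_t=F^t\circ\psi_0$ and $\mathcal D=\{|u|\le1/4\}$.

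For $u\in\mathcal D$, write $\omega_i=\psi_i(u)$ and $v_i=D\psi_i(u)\zeta$. Call step t *regular* if:

- (R1) $\nu(\omega_t)\le\varepsilon^2$.
- (R2) $|P_{V^S}\omega_{t+1}|\le\varepsilon$, and $|\langle\omega_{t+1,k},\omega_{i,k}\rangle|\le\varepsilon$ for all k and $\max(0,t+1-8\ell)\le i\le t$.
- (R3) For all $\zeta\ne0$, we have $|v_{t+1}|\ge a_-|v_t|$, and each share $|v_{t+1,k}|^2/|v_{t+1}|^2$ lies in $[1/4,2/5]$.
- (R4) $\|DF^L(\omega_{t+1-L})\|\le a_+^L$ if $t+1\ge L$.

If the earlier steps are regular, then (3.2), even with an extra constant factor, implies (R3). Indeed, it gives $|v_{t+1}|^2=(2+O(\sqrt\varepsilon))|v_t|^2$ and changes a share x into $(1-x)/2+O(\sqrt\varepsilon)$. The initial shares are 1/3.

Let $\Sigma_t\subset\mathcal D$ be the set of parameters whose first irregular step is t.

**Lemma 3.2.** *Suppose $\|\mathscr A\|\le C_0$ and that all steps before $t_1>3\ell$ are regular for $u_0$. Choose an $r\times r$ matrix N such that $D\psi_{t_1}(u_0)N$ is an isometry. Put*

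$$\omega_j=\psi_j(u_0),\quad M_j=D\psi_j(u_0)N,\quad \Phi_{j,i}=DF^{j-i}(\omega_i).$$

*For $|\xi|\le c$ and $j\le t_1$,*

$$\psi_j(u_0+N\xi)=\omega_j+M_j\xi+O(a_-^{2(j-t_1)}|\xi|^2),\qquad D\psi_j(u_0+N\xi)N=M_j+O(|\xi|). \tag{3.5}$$

*For $|\xi|\le3\rho$ and $j\in\{t_1-1,t_1\}$,*

$$\psi_j(u_0+N\xi)=\omega_j+M_j\xi+\frac12\sum_{i=j-3\ell}^{j-1}\Phi_{j,i+1}D^2F(\omega_i)[M_i\xi,M_i\xi]+O(\rho^3). \tag{3.6}$$

**Proof.** Regularity gives $\|M_j\|\le a_-^{j-t_1}$, $\|N\|\le a_-^{-t_1}$ and $\|\Phi_{j,i}\|\le Ca_+^{j-i}$. For complex ξ, put $\Delta_j=\psi_j(u_0+N\xi)-\omega_j$. Then

$$\Delta_j-M_j\xi=\Phi_{j,0}(\Delta_0-M_0\xi)+\sum_{i<j}\Phi_{j,i+1}R_i,$$

where $\Delta_0-M_0\xi=O(|N\xi|^2)$ and $R_i=\frac12D^2F(\omega_i)[\Delta_i,\Delta_i]+O(|\Delta_i|^3)$.

Since $a_+<a_-^2$, induction gives $|\Delta_j|\le2a_-^{j-t_1}|\xi|$ and the first part of (3.5). Cauchy's estimate gives the second part.

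Replacing each $R_i$ by $\frac12D^2F(\omega_i)[M_i\xi,M_i\xi]$ costs $O(|\xi|^3)$ in total. The terms omitted from (3.6) contribute $O((a_+/a_-^2)^{3\ell}\rho^2)=O(\rho^3)$. □

The next lemma says that the quadratic terms point in many directions.

**Lemma 3.3.** *Given $c_0>0$, there are $\eta,c_1>0$ with the following property. For each fixed $D'$ and sufficiently small θ, outside an event of probability $e^{-n}$, the bound $\|\mathscr A\|\le C_0$ implies that*

$$\{\zeta\in\mathbb R^r:\ |\zeta|\le1,\ \operatorname{dist}(\mathscr A(\cdot,Y\zeta,Z\zeta),V)\le\eta\} \tag{3.7}$$

*has relative volume at most $e^{-c_1r}$. This holds simultaneously for all Y, Z with r singular values in $[c_0,1]$ and all $V\subset\mathbb R^{I_1}$ of dimension at most $D'r$.*

**Proof.** Let $\mathcal Q$ be a space of $r\times r$ matrices of dimension O(r). For ζ uniform in the unit ball, the fourth moments give

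$$\mathbb E|P_{\mathcal Q}(\zeta\zeta^T)|^2\le(r+2\dim\mathcal Q)/r^2=o(1).$$

The function $|P_{\mathcal Q}(\zeta\zeta^T)|$ is 2-Lipschitz, and $|\zeta|\ge0.9$ except with probability $0.9^r$. Concentration on the ball [10] gives

$$\operatorname{dist}(\zeta\zeta^T,\mathcal Q)\ge1/2$$

outside a set of relative volume $e^{-c_1r}$, with $c_1$ absolute.

Suppose (3.7) is larger than this. Round Y, Z and an orthonormal basis of V to η-nets in operator norm, taken within the respective classes. Choose points of (3.7) successively, rounding each to an η-net before choosing the next. For any fixed $D''$, this gives $D''r$ net points $\zeta_i$ such that each $\zeta_i\zeta_i^T$ is at distance at least 1/4 from the span of its predecessors. All the vectors $\mathscr A(\cdot,Y\zeta_i,Z\zeta_i)$ lie within Cη of V.

For fixed net data, each of these vectors has, given its predecessors, an isotropic Gaussian component of variance at least $c/n$ per coordinate. It lies within Cη of V with conditional probability at most $(C\eta)^{n/(2\Lambda)}$. This is at most $e^{-n}$ for a small η independent of $D'$.

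The union bound is

$$\exp\big(C(D'+1)nr+CD''r^2-D''nr\big).$$

Choose $D''$ large and then θ small. □

### 3.3. Trial orbits

A *datum* consists of

- a length $H\in\{5\ell,5\ell+1\}$;
- points $\omega'_i\in\Omega$ and matrices $M'_i$ with r columns and norm at most 1, for $-3\ell\le i\le0$;
- vectors $\xi_1,\dots,\xi_m$ in the unit ball of $\mathbb R^r$.

All entries come from fixed nets of mesh $\rho^{C_1}$. The constant $C_1$ is large enough that rounding the ingredients of (3.6) changes that expression by $O(\rho^3)$. The number of data is at most

$$\exp(C\ell^2nr+C\ell rm). \tag{3.8}$$

Imitating (3.6), define the jth *trial orbit* by $\tilde\omega_i^j=F^i(\tilde\omega_0^j)$, where

$$\tilde\omega_0^j=U\Big(\omega'_0+M'_0\xi_j+\frac12\sum_{i=-3\ell}^{-1}DF(\omega'_{-1})\cdots DF(\omega'_{i+1})D^2F(\omega'_i)[M'_i\xi_j,M'_i\xi_j]\Big).$$

Its tangent vectors are $\tilde v_i=DF^i(\tilde\omega_0^j)M'_0\zeta$. Put

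$$W=[\omega'_i:i<0],\quad W'=V^S+W+[\operatorname{range}M'_i:i<0],\quad \sigma=\rho^2/\ell,\quad \beta=\varepsilon^{7/4}.$$

A trial orbit is *successful* if (3.1)–(3.3) hold at its last step $H-1$. Here the projection in (3.1) is onto $V^S+W+[\tilde\omega_0^j,\dots,\tilde\omega_{H-1}^j]$. A datum is *exceptional* if, for every j:

- (E1) $\tilde\omega_0^j$ is at distance at least σ/2 from $W'+[\tilde\omega_0^1,\dots,\tilde\omega_0^{j-1}]$.
- (E2) $\nu(\tilde\omega_i^j)\le2\varepsilon^2$ and $|P_W\tilde\omega_i^j|^2\le\beta$ for $0\le i\le H-L$.
- (E3) The jth trial orbit is not successful.

**Lemma 3.4.** *The probability that $\|\mathscr A\|\le C_0$ and some datum is exceptional is at most $e^{-n}$.*

**Proof.** Fix a datum. We first show that the small distances in (E1) grow almost to 1. We then apply Lemma 3.1 many times.

*First stage.* Order the pairs $(i,j)$ lexicographically. Let $V^{ij}$ be the block span of $W'$ and all trial points preceding $(i,j)$. Let $\varphi_k^{ij}$ be the squared distance of block k of $\tilde\omega_i^j$ from $V_k^{ij}$.

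Before processing $(i,j)$, reveal only the components of $\mathscr A$ with at least one argument in W or at least two arguments in $V^{ij}$. This determines all the trial starts. By induction it also determines all trial points preceding $(i+1,j)$, so $V^{i+1,j}$ is known.

Write $\tilde\omega_i^j=(x,y,z)$ and $\varphi_k=\varphi_k^{ij}$. Project $\mathscr A(\cdot,y,z)$ onto the orthogonal complement of $V_1^{i+1,j}$. The result is a known vector plus an isotropic Gaussian vector of coordinate variance $s^2/n$, where

$$s^2=(1-|P_{W_2}y|^2)\varphi_3+(1-|P_{W_3}z|^2)\varphi_2-\varphi_2\varphi_3.$$

A shift cannot increase the Gaussian measure of a centered ball. The squared length of this projection is therefore at least $d_1(1-\varepsilon^2)s^2$, except with conditional probability $e^{-c\varepsilon^4n}$. Call $(i,j)$ *faulty* if this bound fails in some block. The probability of at least $m/2$ faulty pairs with $i<H-L$ is at most

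$$2^{Hm}e^{-c\varepsilon^4nm}. \tag{3.9}$$

Consider an orbit of an exceptional datum with no faulty pair. The term γλx belongs to $V_1^{i+1,j}$, so (E2) gives

$$\varphi_1^{i+1,j}\ge(1-3\beta)(\varphi_2+\varphi_3-\varphi_2\varphi_3),$$

and likewise in the other blocks. Put $f_i=\min_k\varphi_k^{ij}$. Then (E1) gives $f_2\ge c\sigma^2$, and

$$f_{i+1}\ge(1-3\beta)(2f_i-f_i^2).$$

While $f_i\le0.01$, it grows by a factor at least $2^{0.98}$. It thus reaches 0.01 within $4.09\ell+O(\log\ell)$ steps. Since $1-f_{i+1}\le(1-f_i)^2+3\beta$, another $O(\log\ell)$ steps give $f_i\ge1-6\beta$, and this bound persists.

Let $\mathcal J$ be the set of j with $\min_k\varphi_k^{H-L,j}\ge1-6\beta$. Outside the event counted in (3.9), an exceptional datum has $|\mathcal J|\ge m/2$.

*Second stage.* Expose $V^*=V^{H-L,1}$. This includes everything revealed so far. The set $\mathcal J$, the points $\tilde\omega_{H-L}^j$ and their spaces of trial tangent vectors are now known.

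For $j\in\mathcal J$, let $e^j$ be the blockwise normalized component of $\tilde\omega_{H-L}^j$ orthogonal to $V^{H-L,j}$. In each block these vectors are orthonormal and orthogonal to $V^*$. Suppose $V=V^*\oplus Z$ with $\dim Z\le\varepsilon^2m/6$. Then

$$\sum_{j\in\mathcal J}|P_Ze^j|^2\le\varepsilon^2m/2.$$

If $|\mathcal J|\ge m/2$, some $j\in\mathcal J$ consequently satisfies

$$|P_V\tilde\omega_{H-L}^j|\le\varepsilon+\sqrt{18\beta}\le\varepsilon^{3/4}.$$

Starting from $V=V^*$, choose the first such j. Apply Lemma 3.1(a) to its last L steps, and add the L newly exposed points to V. We can repeat this $\lfloor\varepsilon^2m/(6L)\rfloor$ times. All dimension restrictions hold when θ is small.

If the datum is exceptional and $\|\mathscr A\|\le C_0$, the event of Lemma 3.1 must fail every time. Each such event is determined before the next choice, so the conditional bounds multiply. Together with (3.9), the probability for one datum is at most $e^{-c\varepsilon^8nm}$.

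Choose $D\ge C\ell^2\varepsilon^{-8}$ and then θ small. A union bound using (3.8) completes the proof. □

### 3.4. The measure of irregular starts

Call $\mathscr A$ *good* if $\|\mathscr A\|\le C_0$, no datum is exceptional, and the conclusion of Lemma 3.3 holds for the constants $c_0$ and $D'=C(D+\ell)$ used below. This event has probability at least $1-3e^{-n}$. It does not depend on the time t or on the matrices $O_k$.

**Lemma 3.5.** *Let $\mathscr A$ be good, $t\ge8\ell$ and $u_0\in\Sigma_t$. Define N as in Lemma 3.2, with $t_1=t+1-5\ell$. In every ball of radius at least ρ contained in $\{|\xi|\le3\rho\}$, the set X of ξ with $u_0+N\xi\in\Sigma_t$ has relative volume at most $e^{-c_1r}$.*

**Proof.** Suppose otherwise. We construct an exceptional datum.

We claim that, for at least one $t_*\in\{t_1-1,t_1\}$, the set $\psi_{t_*}(u_0+NX)$ is not contained in the σ-neighborhood of any block subspace of dimension at most $m+7\ell r$.

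Suppose both sets were so contained. Expand F to second order at $\omega=\psi_{t_1-1}(u_0)$, and put $v=M_{t_1-1}\xi$. By (3.5), the vectors $D^2F(\omega)[v,v]$, $\xi\in X$, lie within $C(\sigma+\rho^3)$ of a subspace of dimension $O(m+\ell r)$.

The first block of $\frac12D^2F(\omega)[v,v]$ is

$$\frac{\mathscr A(\cdot,v_2,v_3)}{|b_1(\omega)+\gamma\lambda(\omega)\omega_1|}$$

plus a combination of the first blocks of $b(\omega)$, $B(\omega,v)$, ω and v. These extra vectors lie in a fixed space of dimension O(r). By (R3) and the bound on DF, the maps $Y\xi=v_2$ and $Z\xi=v_3$ have singular values in $[c_0,1]$ for a constant $c_0$.

Rescale the ball to the unit ball. The translation adds only affine terms, which span another O(r) dimensions. The rescaled X is then contained in a set (3.7), because $C(\sigma+\rho^3)/\rho^2\le\eta$. This contradicts Lemma 3.3 and proves the claim.

Take $H=t+1-t_*$, and obtain $\omega'_i,M'_i$ by rounding $\psi_{t_*+i}(u_0),M_{t_*+i}$. By (3.6), the trial start associated with a rounded $\xi\in X$ is within $C\rho^3$ of $\psi_{t_*}(u_0+N\xi)$. The claim lets us choose m such starts successively so that (E1) holds.

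Fix one of them, with true parameter $u=u_0+N\xi\in\Sigma_t$. Put $e_i=|\tilde\omega_i-\psi_{t_*+i}(u)|$. The true steps before t are regular, so for $i\le H-1$,

$$e_i\le Ca_+^i\Big(\rho^3+\sum_{j<i}a_+^{-j}e_j^2\Big).$$

Induction gives

$$e_i\le Ca_+^i\rho^3\le C\rho^{0.45}. \tag{3.10}$$

Next put $v_i=D\psi_{t_*+i}(u)N\zeta$. By (3.5), $|\tilde v_0-v_0|\le C\rho|\zeta|$. The Jacobians at step i differ by $O(e_i)$, and $|v_i|\ge ca_-^i|\zeta|$. The same induction gives

$$|\tilde v_i-v_i|\le Ca_+^i\rho^{0.45}|\zeta|\le C\rho^{0.35}|v_i|. \tag{3.11}$$

Both $\rho^{0.45}$ and $\rho^{0.35}$ are smaller than $\varepsilon^3$. Also, $\omega'_i$ is within Cρ of $\psi_{t_*+i}(u)$ for i < 0.

By (R2), the 3ℓ generators of W have blockwise inner products at most 2ε with each other and with $\tilde\omega_i$, for $i\le H-L$. Hence $|P_W\tilde\omega_i|^2\le C\ell\varepsilon^2\le\beta$. Together with (R1) and (3.10), this proves (E2).

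Finally, suppose the trial orbit were successful. Then F has bounded derivatives near $\tilde\omega_{H-1}$, so the comparison extends through the last step. Conditions (3.1) give (R1) and (R2) at the true step t; all required lags are covered because $t+1-8\ell\ge t_*-3\ell$. Conditions (3.2) and (3.3) give (R3) and (R4). This contradicts $u\in\Sigma_t$.

Thus (E3) holds too, and the datum is exceptional. This is impossible for a good tensor. □

**Lemma 3.6.** *If $\mathscr A$ is good, then $\operatorname{vol}\Sigma_t\le e^{-c_1r/2}\operatorname{vol}\mathcal D$ for every $t\ge8\ell$.*

**Proof.** Let $t_1=t+1-5\ell$. For $u\in\Sigma_t$, define the ellipsoid

$$\mathcal E(u)=\{u':|D\psi_{t_1}(u)(u'-u)|\le\rho\}.$$

It lies in the ball of radius $1/4+\rho$. Fubini's theorem gives

$$\operatorname{vol}\Sigma_t=\int du'\int_{\{u\in\Sigma_t:\ u'\in\mathcal E(u)\}}\frac{du}{\operatorname{vol}\mathcal E(u)}.$$

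Fix $u'$ and one point $u_0$ of the inner domain. For every u in that domain, (3.5) shows that the norms induced by $D\psi_{t_1}$ at u, $u'$ and $u_0$ agree within a factor $1+C\rho$.

In the coordinates of Lemma 3.5 at $u_0$, the inner domain therefore lies in a ball of radius $(1+C\rho)\rho$, whose center has norm at most ρ. Also $\operatorname{vol}\mathcal E(u)\ge(1+C\rho)^{-r}\operatorname{vol}\mathcal E(u_0)$. The inner integral is thus at most $(1+C\rho)^{2r}e^{-c_1r}$. Hence

$$\operatorname{vol}\Sigma_t\le(1+C\rho)^{3r}e^{-c_1r}\operatorname{vol}\mathcal D,$$

which suffices for large ℓ. □

**Theorem 3.1.** *Fix Λ ≥ 1, α > 0 and $0<\delta\le1/100$. There are $c_*,C>0$ such that the following holds for all large n. Let $\mathscr A$ be as in (2.1), with $n/\Lambda\le I_k\le n$, $\|\mathscr S\|\le\Lambda$ and all multilinear ranks of $\mathscr S$ at most $c_*n$. Start Algorithm 1.1 uniformly on Ω, independently of $\mathscr A$. With probability at least $1-e^{-c_*n}$, for all $1\le t\le e^{c_*n}$,*

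$$|\lambda(\omega_t)|\le\delta\|\mathscr A\|,\qquad |b(\omega_t)-\lambda(\omega_t)\omega_t|\ge\tfrac12,\qquad |P_{V^S}\omega_t|\le\delta,$$

*and*

$$2^{(1/2-\delta)t}\le\|DF^t(\omega_0)\|\le C\,2^{(1/2+\delta)t}.$$

**Proof.** Choose the $O_k$ independently from Haar measure and u uniformly in $\mathcal D$. Then $\omega_0=\psi_0(u)$ is uniform on Ω.

The point $\omega_0$ and the space $\mathcal T=\operatorname{range}D\psi_0(u)$ lie in a uniformly random block subspace of dimension $r+1$. On this subspace, both $P_{V^S}$ and $P_{V^S}B(\omega_0,\cdot)$ have norm $O(\varepsilon^3)$, except with probability $e^{-c\varepsilon^6n}$. For the second map, the signal contributes $O(|P_{V^S}\omega_0|)$, and the noise consists of Gaussian matrices of size at most $r\times(r+1)$ and entry variance $1/n$.

Lemma 3.1(b) now shows that the first 8ℓ steps are regular with exponentially high probability. By Lemma 3.6, the probability of an irregular step up to time $e^{c_*n}$ is at most

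$$3e^{-n}+2e^{-c\varepsilon^6n}+e^{c_*n}e^{-c_1r/2}.$$

This is at most $e^{-c_*n}$ for small $c_*$.

Since some $d_k$ equals 1, (R1) gives $\|\mathscr A\|\ge\max_k|b_k(\omega_t)|\ge1-\varepsilon^2$. The first three assertions follow from (R1) and (R2). The last follows from (R3) and (R4). □

**Remark 3.1.** From the same start, ALS reaches residual δ in $O(\delta^{-2})$ sweeps. Its first update gives λ ≥ c. Each later update increases $\lambda^2$ by the squared residual of the updated block, and moves that block by at most a constant times that residual. Since $\lambda\le C_0$, one of the first $C\delta^{-2}$ sweeps ends with residual at most δ. Simultaneous and successive updating are therefore exponentially separated.

## 4. Steplengths near $n^{-1/4}$

We now let α decrease with n and take $\mathscr S=0$. Write $\lambda_t=\lambda(F^t(\omega_0))$ and $s_t=\gamma\lambda_t$. For a large constant $C_*$, define the length of the transient by

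$$t_{\rm esc}=\min\{t:|s_t|>C_*\}.$$

**Lemma 4.1.** *Suppose $0<\alpha<1$, $\|\mathscr A\|\le C_0$ and $t_{\rm esc}<\infty$. From time $t_{\rm esc}$ on, $|\lambda_t|$ is nondecreasing, and Algorithm 1.1 converges to a stationary point.*

**Proof.** Put $g=b-\lambda\omega$. When $|s_t|>C_*$, the algorithm takes a gradient step for $f=\operatorname{sign}(\lambda)\,\lambda\circ U$ with multiplier $\alpha/|\lambda_t|\le1/C_*$. The second derivatives of f along the step are bounded. For large $C_*$,

$$|\lambda_{t+1}|-|\lambda_t|\ge\frac{\alpha}{2|\lambda_t|}|g_t|^2\ge\frac12|g_t|\,|\omega_{t+1}-\omega_t|.$$

Thus the condition $|s_t|>C_*$ persists, the sign of λ along the algorithm stays fixed, and $g_t\to0$.

We use the following theorem of [1], whose proof is local. For analytic f, a bounded sequence converges if its increments in f are at least a fixed positive multiple of $|\nabla f(\omega_t)|\,|\omega_{t+1}-\omega_t|$ and it does not move when f does not increase. Both conditions hold here. □

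We next reduce the transient to a noisy quadratic recursion. Wu and Zhou [16] use a recursion of this kind for the overlap with a planted signal. Here the quadratic term is produced by the steplength.

**Lemma 4.2.** *Let $\omega_0$ be independent of $\mathscr A$. Put $\tau=n^{-1/3}$, $\bar s_{-1}=\tau$ and $\bar s_t=\max(\tau,|s_0|,\dots,|s_t|)$. There are independent standard normal variables $Z_t$, with $\lambda_0=Z_0/\sqrt n$, such that the following holds with probability tending to one. Whenever $t\le n^{1/4}$, $\bar s_{t-1}\le c$ and $|s_t|\le C_*$,*

$$\lambda_{t+1}=\kappa_ts_t^2+\chi_t\frac{Z_{t+1}}{\sqrt n}+O\big(\bar s_t(\bar s_{t-1}^2+\tau)\big). \tag{4.1}$$

*Here $c\le\kappa_t\le C$ and $0\le\chi_t\le1$, with $\chi_t\ge1/2$ if $\bar s_t\le c$. The variables $Z_{t+1},Z_{t+2},\dots$ are independent of $\lambda_0,\dots,\lambda_t$.*

**Proof.** Write $\omega_t=F^t(\omega_0)$ and expose $V^t=[\omega_0,\dots,\omega_{t-1}]$ successively. Set

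$$Z_t=\sqrt n\,\lambda\big(U(\omega_t-P_{V^t}\omega_t)\big).$$

The blocks being normalized are almost surely nonzero in the time range considered. Given the slices at $V^t$, the variable $Z_t$ is standard normal. Both $Z_t$ and $\lambda_t$ are determined by the slices at $V^{t+1}$. This proves the independence assertions, after extending the sequence by independent variables.

With probability tending to one, Lemma 2.1 holds at every step up to $n^{1/4}$. While the shifts are small, (2.3) gives

$$p_{t+1}\le C(\mu_t^2+\tau+|s_t|),\qquad \mu_{t+1}\le C(p_t+\mu_t^2+\tau+|s_t|).$$

Since $\mu_0=0$, induction yields $\mu_t\le C\bar s_{t-1}$.

Apply (2.3) and (2.6) to the identity

$$\lambda(b+s\omega)=\lambda(b)+s\langle\omega,b(b)\rangle+s^2|b|^2+s^3\lambda(\omega).$$

Then divide by $\prod_k|b_k+s\omega_k|$, which lies between two positive constants. This gives (4.1), where $\chi_t$ is the product of the block lengths of $\omega_{t+1}-P_{V^{t+1}}\omega_{t+1}$. □

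**Theorem 4.1.** *Fix Λ ≥ 1. There are $c,C>0$ with the following property. Let $\mathscr A=\mathscr G$, with $n/\Lambda\le I_k\le n$, and let the start be uniform and independent of $\mathscr A$. If*

$$\log\log n\le n\alpha^4\le c\log n,$$

*then with probability tending to one,*

$$\exp(cn\alpha^4)\le t_{\rm esc}\le\exp(Cn\alpha^4),$$

*and Algorithm 1.1 converges to a stationary point.*

**Proof.** For small c, all the times considered below are less than $n^{1/4}$. Note that $\tau=o(\alpha)$ and $1/(2\alpha)\le\gamma\le1/\alpha$. When $\bar s_t=O(\alpha)$, the error in (4.1) is $o(\alpha^2)$.

Fix a small constant $c_2$. With probability tending to one, $|Z_t|\le c_2\alpha^2\sqrt n$ for all $t\le\exp(c_2^2n\alpha^4/4)$. Then (4.1) gives $|\lambda_t|\le2c_2\alpha^2$ by induction, because $4Cc_2^2\le c_2/2$. This proves the lower bound.

Fix a large constant K, and let $t_0$ be the first time with $|\lambda_t|\ge K\alpha^2$. The quadratic term in (4.1) is nonnegative. Hence $Z_t\ge3K\alpha^2\sqrt n$ forces $t_0\le t$. The Gaussian tail bound gives $t_0\le\exp(5K^2n\alpha^4)$ with probability tending to one.

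Since $t_0$ is a stopping time, we also have, with probability tending to one,

$$|Z_{t_0+i}|\le2^i\alpha^2\sqrt n\quad\text{for all }i\ge1.$$

Suppose that at $t=t_0+i$ we have

$$|\lambda_t|\ge2^iK\alpha^2,\qquad |s_t|=\bar s_t\le C_*,\qquad \bar s_{t-1}\le c_3,$$

where $c_3$ is a small constant. The noise and the error in (4.1) are then each at most $\kappa_ts_t^2/4$. For large K,

$$\lambda_{t+1}\ge\kappa_ts_t^2/2\ge2|\lambda_t|.$$

Thus $|s_t|$ exceeds $c_3$ within $O(\log n)$ steps after $t_0$. At the first such time, either $|s_t|>C_*$, or the same inequality makes $\lambda_{t+1}$ at least a positive constant, so that $|s_{t+1}|>C_*$.

Since $\log n\le\exp(n\alpha^4)$, this proves the upper bound. Convergence follows from Lemma 4.1. □

## 5. Conclusions

On large third-order Gaussian tensors with a random start, no steplength independent of the dimension can replace the line search along the JGN direction. Every such choice remains chaotic for exponentially many steps, even when all nondegenerate local maxima with positive value are attracting. For pure noise and $\log\log n\le n\alpha^4\le c\log n$, the logarithm of the length of the transient is of order $n\alpha^4$, and convergence follows.

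We have not proved an upper bound for fixed α, or the law $\exp(\Theta(n\alpha^4))$ outside this window. Higher orders and non-Gaussian entries are not covered. The constants in Theorem 3.1 are small, so it makes no numerical prediction at the size $10\times20\times30$ tested in [4].
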